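# Empirical Bayes Confidence Sets for Normal Means with Unequal, Unknown Variances, and the Price of Exact Coverage

Claude

*Autonomous unpublished manuscript*

Each of $p$ normal populations has its own unknown mean and variance and is sampled $n\ge2$ times. For every $p\ge2$, a confidence set for the vector of means is constructed which has smaller volume than the best Student-type set for all data, and higher coverage probability for all parameter values. Let $p\to\infty$ with $n$ fixed, the parameters being drawn from an arbitrary unknown prior. The $p$th root of the volume then attains the lower bound for Bayes sets that know the prior. The corresponding bound for exact sets, whose coverage probability is constant, is also found and attained. The two bounds agree for all priors with a given distribution of variances if and only if Krein's logarithmic integral of the error density diverges. In particular, under any conjugate normal–inverse gamma prior, every exact $1-\alpha$ set is larger than the new set by a factor exponential in $p$, with probability at least $1-\alpha-o(1)$.

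KEY WORDS: Confidence sets; Unequal variances; Similar tests; Mutual information.

## 1. INTRODUCTION

An experimenter who studies many populations at once often has only a few observations on each, and no reason to believe that the variances are equal. Point estimates which pool information across populations are routine in this situation. It is much less clear how much of their advantage can be passed on to a confidence set that must keep its level at every parameter value. Casella and Hwang (1983), whose empirical Bayes sphere requires the variances to be known up to a common factor, left the case of several unknown variances as an open problem.

In this paper we find how small a confidence set can be in that case, when the populations are many and the sample sizes are equal. The answer can depend on whether the coverage probability is required to be at least $1-\alpha$ or equal to $1-\alpha$.

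With $n\ge2$ observations from each of $p\ge2$ populations, the data reduce to independent variables

$$x_i\sim N(\theta_i,\sigma_i^2),\qquad s_i^2\sim\sigma_i^2\chi^2_{n-1},\qquad i=1,\dots,p. \tag{1.1}$$

Bold letters will denote $p$-vectors, and $0<\alpha<1$ is fixed. The ratios $t_i=(x_i-\theta_i)/s_i$ have density $f(t)\propto(1+t^2)^{-n/2}$. A *Student-type* set consists of all $\boldsymbol\theta$ for which $\mathbf t$ lies in a fixed region of probability $1-\alpha$. Examples are the product of $t$ intervals and the ellipsoid of Spjøtvoll (1972). By the Neyman–Pearson lemma the smallest of these sets is

$$C^0=\{\boldsymbol\theta:\mathbf t\in K\},\qquad K=\Big\{\mathbf t:\sum_i\psi(t_i)\le c\Big\},\qquad \psi=-\log f, \tag{1.2}$$

where $c$ gives $K$ probability $1-\alpha$. We say that a measurable procedure $C$ *dominates* $C^0$ if

$$\begin{aligned}&\text{i) } P_{\boldsymbol\theta,\boldsymbol\sigma}(\boldsymbol\theta\in C)\ge1-\alpha&&\text{for all }\boldsymbol\theta,\boldsymbol\sigma,\\ &\text{ii) } \operatorname{Vol}(C)<\operatorname{Vol}(C^0)&&\text{for all }\mathbf x,\mathbf s.\end{aligned} \tag{1.3}$$

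A procedure is *exact* if equality holds in i) for all $\boldsymbol\theta,\boldsymbol\sigma$. Like Casella and Hwang, we measure the gain by the ratio of effective radii,

$$\rho_p(C)=[\operatorname{Vol}(C)/\operatorname{Vol}(C^0)]^{1/p}. \tag{1.4}$$

For known variances and $p\ge3$, Brown (1966) and Joshi (1967) showed that the usual sphere can be improved. Hwang and Casella (1982) gave an explicit improvement for $p\ge4$, and Casella and Hwang (1983) reduced its radius, checking the coverage numerically. Shinozaki (1989) and Tseng and Brown (1997) obtained smaller sets which are exact, and Beran (1995) studied recentered spheres as $p\to\infty$. This work is reviewed by Casella and Hwang (2012).

For unequal variances, attention has gone mainly to point estimates (Berger and Bock 1976) and to intervals for single means. The intervals of Morris (1983) and of Hwang, Qiu and Zhao (2009) are judged by their coverage averaged over a prior. So are the nonparametric empirical Bayes sets of Kim and Sen (2026). Yu and Hoff (2018) construct exact intervals for single means, including a version for unequal, unknown variances. We know of no published result which identifies the least volume of a joint confidence set in (1.1), with or without exactness.

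Suppose that the pairs $(\theta_i,\sigma_i)$ are drawn independently from a prior $G$, about which nothing is assumed. Let $I(G)$ be the mutual information between $t_1$ and $(x_1,s_1)$. A second quantity $J(G)$, with $0<J(G)\le I(G)$, is defined in (2.4). For fixed $n$ and $p\to\infty$ we prove the following.

a) One procedure, which dominates $C^0$ for every $p\ge2$, has $\limsup\rho_p\le e^{-I(G)}$ for every $G$. Every set with coverage $1-\alpha$, even if only on average over $G$, has $\rho_p\ge e^{-I(G)}-o(1)$ with probability at least $1-\alpha-o(1)$.

b) Among exact sets the same two statements hold with $J(G)$ in place of $I(G)$.

c) Fix the distribution of $\sigma_1$, and let $g_1$ be the density of $x_1-\theta_1$. Then $J(G)=I(G)$ for all $G$ with that distribution of $\sigma_1$ if and only if $\int_1^\infty u^{-2}\log[1/g_1(u)]\,du=\infty$.

By a), the frequentist requirement (1.3) costs nothing in limiting effective radius, compared with the averaged coverage used by Morris. By b) and c), exactness is costly for some priors whenever the variances are inverse gamma or lognormal. Lehmann and Stein (1948) showed that a test can gain power against a specified alternative by giving up similarity. Here the gain is exponential in $p$, and it is obtained without knowing the prior.

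Section 2 defines $I$ and $J$. Section 3 gives a slight modification of $C^0$ that has some coverage probability to spare. In Section 4 this excess is spent on a goodness-of-fit test, and a) and b) are proved. Section 5 treats c), and shows that for sparse priors the ratio of the two optimal radii can be infinite. Sections 6 and 7 contain comments and limitations.

## 2. PRELIMINARIES

For any candidate value of $\boldsymbol\theta$, put $r_i=[(x_i-\theta_i)^2+s_i^2]^{1/2}$. At the true value, $r_i^2\sim\sigma_i^2\chi_n^2$ and $\mathbf r$ is independent of $\mathbf t$. For a single population,

$$x=\theta+\frac{rt}{\sqrt{1+t^2}},\qquad s=\frac r{\sqrt{1+t^2}}, \tag{2.1}$$

and $(\theta,r,t)\mapsto(x,s,t)$ is a diffeomorphism of $\mathbb R\times(0,\infty)\times\mathbb R$.

Let $H$ be any distribution of $(\theta,r)$ on $\mathbb R\times(0,\infty)$. When $(\theta,r,t)\sim H\times f$, denote the distribution of $(x,s,t)$ by $Q_H$ and that of $(x,s)$ by $m_H$. Define

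$$I(H)=\mathrm{KL}(Q_H,\ m_H\times f), \tag{2.2}$$

where KL is the Kullback–Leibler divergence. We use the Donsker–Varadhan formula

$$\mathrm{KL}(Q,R)=\sup_L\Big\{\int L\,dQ-\log\int e^L\,dR\Big\}, \tag{2.3}$$

in which $L$ ranges over bounded continuous functions (Dembo and Zeitouni 1998, Lemma 6.2.13). It shows that KL is jointly convex and weakly lower semicontinuous. In particular, $I$ is convex. When $I(H)<\infty$, write $\iota_H=\log[dQ_H/d(m_H\times f)]$. This function is $Q_H$-integrable with mean $I(H)$.

A *prior* is a distribution $G$ of $(\theta,\sigma)$ on $\mathbb R\times(0,\infty)$. It induces a distribution $H_G$ through $r=\sigma\chi_n$, and we write $Q_G$, $m_G$, $I(G)$ for the quantities belonging to $H_G$. Other distributions $H$, not induced by any prior, may give the data the same distribution. Define

$$J(G)=\inf\{I(H):m_H=m_G\}. \tag{2.4}$$

To describe these $H$, let $v=rU$, where $U$ is uniform on the unit sphere of $\mathbb R^n$ and independent of $(\theta,r)$. We identify $H$ with the distribution of $(\theta,v)$. The distributions so obtained are those which are invariant under orthogonal transformations of $v$ and give no mass to $v=0$. Put

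$$\varphi_H(\xi,\omega)=E\exp\{\mathrm i(\xi\theta+\omega'v)\},\qquad \Gamma=\{(\xi,\omega)\in\mathbb R\times\mathbb R^n:|\xi|\le|\omega|\}.$$

**Lemma 2.1:** $m_H=m_{H'}$ if and only if $\varphi_H=\varphi_{H'}$ on $\Gamma$. For priors, $m_G=m_{G'}$ implies $G=G'$.

**Proof:** Let $z=\theta e_1+v$, where $e_1=(1,0,\dots,0)'$. We may take $x$ to be the first coordinate of $z$ and $s$ the length of the remaining $n-1$ coordinates. The direction of these coordinates is uniform and independent of $(x,s)$, so $m_H$ and the distribution of $z$ determine each other.

The characteristic function of $z$ is $\varphi_H(\omega_1,\omega)$, and $\varphi_H(\xi,\omega)$ depends only on $(\xi,|\omega|)$. Since $n\ge2$, the first statement follows.

For a prior, $\varphi_{H_G}(\xi,\omega)=\int\exp(\mathrm i\xi\theta-\sigma^2|\omega|^2/2)\,dG$. For fixed $\xi$ this is a Laplace transform in $|\omega|^2$, known on a half-line. The uniqueness theorems for Laplace and Fourier transforms now determine $G$. ‖

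**Lemma 2.2:** For every prior $G$, the set $\mathcal Q_G=\{Q_H:m_H=m_G\}$ is weakly compact, the infimum in (2.4) is attained, and $0<J(G)\le I(G)$. If $m_H=m_G$ and $I(H)<\infty$, then $H$ has a Lebesgue density.

**Proof:** All members of $\mathcal Q_G$ have marginals $m_G$ and $f$, so the set is tight. It is closed because independence of $t$ and $(\theta,r)$ is preserved under weak limits. Lower semicontinuity gives a minimizer.

If $I(H)=0$, then $t$ is independent of $s$ as well as of $r$. Since $\log r=\log s+\frac12\log(1+t^2)$, the distribution of $\log r$ would equal two different translates of that of $\log s$, which is impossible.

Finally, $I(H)<\infty$ implies $Q_H\ll m_G\times f$, and $m_G$ has a density. The last statement follows by the change of variables (2.1). ‖

## 3. COVERAGE PROBABILITIES OF A MODIFIED STUDENT SET

Our confidence sets will be obtained by removing points, so we need a starting set whose coverage exceeds $1-\alpha$. The excess may be very small, provided it is not exponentially small in $p$. We obtain it from the first population, using the observation of Stein (1964) that $x_1^2/s_1^2$ carries information about $s_1/\sigma_1$.

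For $w>0$, let $B(w)\subset\mathbb R^{p-1}$ be the set $\{\sum_{i\ge2}\psi(t_i)\le\lambda(w)\}$, where $\lambda(w)$ is chosen to give it volume $w$. Let $\Psi(w)$ be its probability. Then $\Psi'(w)=e^{-\lambda(w)}$, so $\Psi$ is concave. Let $V(t_1)$ be the volume of the section of $K$ at $t_1$. When $V(t_1)>0$, that section is $B(V(t_1))$.

Let $t_0$ be the smaller of $1$ and the $1-\alpha$ quantile of $|t_1|$, and put $V_0=V(t_0)$. We have $V_0>0$, since otherwise $K$ would be a bounded subset of the slab $|t_1|\le t_0$ and would have probability less than $1-\alpha$. Define

$$\beta(t)=1-t_0^2/320\quad\text{if }|t|\le t_0/2,\qquad \beta(t)=-1\quad\text{if }t_0/2<|t|\le t_0.$$

Fix $0<a\le t_0^2/(40n)$. The set $C^*$ agrees with $C^0$ where $|t_1|>t_0$. Where $|t_1|\le t_0$, it is defined by

$$(t_2,\dots,t_p)\in B\left(V(t_1)+\frac{aV_0\,\beta(t_1)}{16+x_1^2/s_1^2}\right). \tag{3.1}$$

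**Theorem 3.1:** For all data, $\operatorname{Vol}(C^*)<\operatorname{Vol}(C^0)$, and $\sum\psi(t_i)\le c+1$ on $C^*$. For all $\boldsymbol\theta$ and $\mathbf r$,

$$1-\alpha+2\zeta\le P(\boldsymbol\theta\in C^*\mid\mathbf r)\le1-\alpha+a,\qquad \zeta=\frac{a\,t_0^3\,e^{-c}V_0}{320\,(16+\theta_1^2/r_1^2)}. \tag{3.2}$$

**Proof:** Volume in $\boldsymbol\theta$ is $\prod s_i$ times volume in $\mathbf t$. The first statement therefore follows from $\int\beta<0$.

For $b\ge1$ we have $\psi(bt)\le\psi(t)+n\log b$. Dilating $B(w)$ by $b$ gives $\lambda(b^{p-1}w)\le\lambda(w)+n\log b^{p-1}$, so $w^n\Psi'(w)$ is nondecreasing. The relative change of volume in (3.1) is at most $a/16$. Hence $\lambda$ increases by at most $na/16<1$, which is the second statement. The same monotonicity and Taylor's theorem give, for $|u|\le1/(2n+2)$,

$$\Psi(w+uw)-\Psi(w)\ge w\Psi'(w)\int_0^u(1+z)^{-n}dz\ge w\Psi'(w)(u-nu^2). \tag{3.3}$$

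Now fix $\boldsymbol\theta$ and $\mathbf r$, and put $\eta=\theta_1/r_1$. By (2.1), $x_1/s_1=t_1+\eta\sqrt{1+t_1^2}$. Let

$$k(t)=\frac{\beta(t)}{16+(t+\eta\sqrt{1+t^2})^2}.$$

The conditional coverage probability exceeds $1-\alpha$ by

$$\Delta=\int f(t)\,[\Psi(V(t)+aV_0k(t))-\Psi(V(t))]\,dt,$$

where integrals without limits are over $|t|\le t_0$. On this range $f(t)\Psi'(V(t))=e^{-c}$ and $V(t)\ge V_0$. By (3.3) and concavity,

$$ae^{-c}V_0\int(k-nak^2)\le\Delta\le ae^{-c}V_0\int k. \tag{3.4}$$

Since $2t_0V_0\le\operatorname{Vol}(K)\le e^c$, the right side is at most $a$.

For the left side, average $k/\beta$ over $\pm t$. With $u=t^2\le1$ and $N=16+u+\eta^2(1+u)$, the average $W$ satisfies $1/W=N-4\eta^2u(1+u)/N$. Hence

$$\frac d{du}\frac1W\ge1+\eta^2-\frac{12\eta^2}{16+\eta^2}\ge\frac{1+\eta^2}2,$$

because $(1+\eta^2)(16+\eta^2)\ge25\eta^2$. Thus $W\le W_0=1/(16+\eta^2)$. Also $W\ge1/N\ge1/(17+2\eta^2)$, so

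$$-\frac{dW}{du}\ge\frac{1+\eta^2}{2(17+2\eta^2)^2}=\frac{W_0}8\left[1-\frac{225}{(17+2\eta^2)^2}\right]\ge\frac{W_0}{40}.$$

Pairing $t\in(0,t_0/2)$ with $t+t_0/2$, we obtain

$$\int k=\int\beta W\ge\frac{W_0}{20}\int_0^{t_0/2}\big[(t+t_0/2)^2-t^2\big]dt-\frac{t_0^3W_0}{320}=\frac{3t_0^3W_0}{320}.$$

Finally, $na\int k^2\le(na/16)\int W\le t_0^3W_0/320$. Substitution in (3.4) gives $\Delta\ge2\zeta$. ‖

We will need the size of these constants for large $p$. Put $h=E\psi(t_1)$. By the central limit theorem, $(c-ph)/\sqrt p$ converges. Moreover, the probability that $\sum_{i\ge2}\psi(t_i)$ falls in $[c-\psi(t_0)-\sqrt p,\ c-\psi(t_0)]$ has a positive limit. On that event the density of $(t_2,\dots,t_p)$ is at most $\exp\{-c+\psi(t_0)+\sqrt p\}$. Therefore

$$c=ph+O(\sqrt p),\qquad e^{c-O(\sqrt p)}\le2t_0V_0\le\operatorname{Vol}(K)\le e^c. \tag{3.5}$$

## 4. TWO EMPIRICAL BAYES CONFIDENCE SETS

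Substituting an estimated prior into a Bayes set does not in general preserve the confidence coefficient, as Casella and Hwang (1983) found. We instead retain a candidate $\boldsymbol\theta$ if the candidate and the data, taken together, look as though they had come from some prior. The idea of testing against all alternatives through an empirical distribution goes back to Hoeffding (1965). The aim of competing with every prior is that of Robbins (1951).

For distributions $P,P'$ of $(\theta,r,t)$, define

$$\|P-P'\|^2=E\left|\int\exp\{\mathrm i(Z_1\theta+Z_2\log r+Z_3t)\}\,d(P-P')\right|^2,$$

where $Z_1,Z_2,Z_3$ are independent standard normal variables. This is the Gaussian kernel distance of Gretton et al. (2012). Convergence to a probability distribution in this distance is equivalent to weak convergence. One direction is dominated convergence. The other follows from the continuity theorem, applied to subsequences along which the characteristic functions converge almost everywhere.

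Let $\hat P$ be the empirical distribution of $p$ independent points, not necessarily identically distributed. Then $E\|\hat P-E\hat P\|^2\le1/p$, and changing one point changes the distance by at most $2/p$. As in Gretton et al., the bounded differences inequality of McDiarmid (1989) gives

$$P\big(\|\hat P-E\hat P\|>p^{-1/2}+u\big)\le e^{-pu^2/2},\qquad u>0. \tag{4.1}$$

For a candidate $\boldsymbol\theta$, let $\hat P_{\boldsymbol\theta}$ be the empirical distribution of the $(\theta_i,r_i,t_i)$, and $\hat H_{\boldsymbol\theta}$ that of the $(\theta_i,r_i)$. Put

$$D_E(\boldsymbol\theta)=\inf_G\|\hat P_{\boldsymbol\theta}-H_G\times f\|,\qquad D_S(\boldsymbol\theta)=\|\hat P_{\boldsymbol\theta}-\hat H_{\boldsymbol\theta}\times f\|,$$

where the infimum is over all priors. With $\zeta$ as in (3.2), the first confidence set is

$$C^E=\{\boldsymbol\theta\in C^*:D_E(\boldsymbol\theta)\le d\},\qquad d=\frac{3+\sqrt{2\log(1/\zeta)}}{\sqrt p}. \tag{4.2}$$

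The second inverts similar tests:

$$C^S=\{\boldsymbol\theta\in C^*:D_S(\boldsymbol\theta)\le d_S\}. \tag{4.3}$$

Here $d_S=d_S(\boldsymbol\theta,\mathbf r)$ is the least number for which $P(\boldsymbol\theta\in C^*,\ D_S(\boldsymbol\theta)\le d_S\mid\mathbf r)\ge1-\alpha$. This probability is an integral over $\mathbf t$ and does not involve $\boldsymbol\sigma$.

**Theorem 4.1:** For all $p\ge2$ and $n\ge2$, both $C^E$ and $C^S$ dominate $C^0$. The set $C^S$ is exact, $d_S\le d$, and

$$1-\alpha<P_{\boldsymbol\theta,\boldsymbol\sigma}(\boldsymbol\theta\in C^E)\le1-\alpha+a\qquad\text{for all }\boldsymbol\theta,\boldsymbol\sigma. \tag{4.4}$$

**Proof:** Both sets lie in $C^*$. This gives the volume inequality and the upper bound in (4.4).

Let $G_p$ be the empirical distribution of the true pairs $(\theta_i,\sigma_i)$, so that $E\hat P_{\boldsymbol\theta}=H_{G_p}\times f$. Conditioning on $r_1$ moves this mean by at most $2/p$. By (4.1), $P(D_E>d\mid r_1)\le\zeta$. By (3.2), the coverage probability of $C^E$ given $r_1$ is then at least $1-\alpha+\zeta$.

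Given $\mathbf r$, the mean of $\hat P_{\boldsymbol\theta}$ is $\hat H_{\boldsymbol\theta}\times f$, and the same argument shows that $d_S\le d$. Exactness follows once we know that $D_S$ has a continuous conditional distribution. Let $T$ have density $f$, and put $b(t)=Ee^{-(t-T)^2/2}$. Then

$$D_S^2=\frac1{p^2}\sum_{i,j}e^{-[(\theta_i-\theta_j)^2+\log^2(r_i/r_j)]/2}\left[e^{-(t_i-t_j)^2/2}-b(t_i)-b(t_j)+Eb(T)\right].$$

For fixed $\boldsymbol\theta$ and $\mathbf r$ this is real analytic in $\mathbf t$, and it is not constant on the line $t_1=\dots=t_p$. Its level sets therefore have measure zero. ‖

From now on $n$ is fixed, $p\to\infty$, and $a=a_p$ is any sequence in the permitted range with $\log a_p=o(p)$. For example, we may take $a_p$ proportional to $e^{-\sqrt p}$. The coverage probability of $C^E$ is then within $e^{-\sqrt p}$ of $1-\alpha$ at every parameter value.

**Theorem 4.2:** Let $(\theta_i,\sigma_i)$, $i\ge1$, be a fixed sequence whose empirical distributions converge weakly to a prior $G$, or a sequence drawn independently from $G$. With probability one,

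$$\limsup\rho_p(C^E)\le e^{-I(G)},\qquad\limsup\rho_p(C^S)\le e^{-J(G)}. \tag{4.5}$$

Also, with probability one, for every bounded continuous $L$,

$$\sup_{\boldsymbol\theta\in C^E}\left|\frac1p\sum_iL(x_i,s_i,t_i)-\int L\,dQ_G\right|\to0, \tag{4.6}$$

where a supremum over the empty set is zero.

**Proof:** By the strong law, the empirical distribution $\hat m$ of the $(x_i,s_i)$ converges weakly to $m_G$ with probability one. Fix such a data sequence. Every candidate satisfies $|\theta_1|/r_1\le1+|x_1|/s_1$. By (3.2) and (3.5), it follows that $d\to0$ uniformly in the candidate.

Let $\hat Q_{\boldsymbol\theta}$ be the empirical distribution of the $(x_i,s_i,t_i)$. We first find its limit points. For candidates in $C^*$, the averages $p^{-1}\sum\psi(t_i)$ are bounded, so these distributions are tight. Suppose that $\hat Q_{\boldsymbol\theta}\to Q$ along a sequence of dimensions and candidates. Let $P$ be the corresponding limit of $\hat P_{\boldsymbol\theta}$.

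If the candidates lie in $C^S$, then $D_S\to0$. Hence $P=H\times f$, where $H=\lim\hat H_{\boldsymbol\theta}$. The $(x,s)$ marginal of $Q$ is $m_G$, so $Q\in\mathcal Q_G$.

If the candidates lie in $C^E$, there are priors $G_p'$ with $H_{G_p'}\times f\to P$. Since $\log\sigma=\log r-\log\chi_n$, these priors are tight. For a limit point $G'$ we have $P=H_{G'}\times f$ and $m_{G'}=m_G$. Lemma 2.1 gives $G'=G$, so $Q=Q_G$. This proves (4.6).

Now let $(C,\mathcal Q)$ be either $(C^E,\{Q_G\})$ or $(C^S,\mathcal Q_G)$. Put $R=m_G\times f$, and take any finite $j<\inf_{Q\in\mathcal Q}\mathrm{KL}(Q,R)$. By (2.3), the open sets

$$\mathcal U_L=\Big\{Q:\int L\,dQ-\log\int e^LdR>j\Big\}$$

cover the compact set $\mathcal Q$. Choose a finite subcover. For large $p$ it contains $\hat Q_{\boldsymbol\theta}$ for all $\boldsymbol\theta\in C$, since otherwise there would be a limit point outside $\mathcal Q$.

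Keep the data fixed, and let $P^*$ make $t_1,\dots,t_p$ independent with density $f$. This defines a random candidate $\theta_i=x_i-s_it_i$. Markov's inequality and the inequality between geometric and arithmetic means give

$$P^*(\hat Q_{\boldsymbol\theta}\in\mathcal U_L)\le e^{-pj}\prod_i\frac{\int e^{L(x_i,s_i,t)}f(t)\,dt}{\int e^LdR}\le e^{-pj}\left[\frac{\int e^Ld(\hat m\times f)}{\int e^LdR}\right]^p=e^{-pj+o(p)}.$$

Summing over the subcover gives $P^*(\boldsymbol\theta\in C)\le e^{-pj+o(p)}$. On $C$ we have $\prod f(t_i)\ge e^{-c-1}$, so

$$\operatorname{Vol}(C)\Big/\prod s_i\le e^{c-pj+o(p)}.$$

By (3.5), $\limsup\rho_p(C)\le e^{-j}$. Letting $j$ increase proves (4.5). ‖

The next theorem shows that these limits cannot be improved. Its first part is Shannon's bound on the volume of a set of high probability. Its second part uses the Neyman structure of similar tests (Lehmann and Scheffé 1950).

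**Theorem 4.3:** Let the $(\theta_i,\sigma_i)$ be drawn independently from $G$, and let $P_G$ be the joint distribution of parameters and data. Let $C_p$ be any sequence of procedures, which may depend on $G$.

i) If $P_G(\boldsymbol\theta\in C_p)\ge1-\alpha$ for all $p$, then for every $\rho<e^{-I(G)}$,

$$\liminf P_G[\rho_p(C_p)>\rho]\ge1-\alpha. \tag{4.7}$$

ii) If every $C_p$ is exact, then (4.7) holds for every $\rho<e^{-J(G)}$.

**Proof:** We may assume that the relevant one of $I(G)$ and $J(G)$ is finite. Take $H=H_G$ in case i), and a minimizer of (2.4) in case ii). Let $P_H$ make the triples $(\theta_i,r_i,t_i)$ independent with distribution $H\times f$. The data have the same distribution under $P_H$ as under $P_G$.

We claim that $P_H(\boldsymbol\theta\in C_p)\ge1-\alpha$. In case i) this is the hypothesis. In case ii), fix $\boldsymbol\theta$. The bounded function $P(\boldsymbol\theta\in C_p\mid\mathbf r)-(1-\alpha)$ does not depend on $\boldsymbol\sigma$, and has mean zero for every $\boldsymbol\sigma$. By uniqueness of Laplace transforms in $(r_1^2,\dots,r_p^2)$, it vanishes for Lebesgue almost all $\mathbf r$. Since $H$ has a density by Lemma 2.2, the claim follows.

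Under $P_H$, the conditional density of $\mathbf t$ given the data is

$$\Pi(\mathbf t)=\exp\sum_i[\iota_H(x_i,s_i,t_i)-\psi(t_i)].$$

At the true $\mathbf t$, $p^{-1}\log\Pi\to I(H)-h$ in probability. Fix $\epsilon>0$, and let $A$ be the event $\rho_p(C_p)\le e^{-I(H)-\epsilon}$. On $A$, the volume of $C_p$ in the coordinates $\mathbf t$ is at most $\exp\{c-pI(H)-p\epsilon\}$. Consequently,

$$P_H(\boldsymbol\theta\in C_p,\ A)\le P_H\big[\Pi>e^{p(I(H)-h+\epsilon/2)}\big]+e^{c-ph-p\epsilon/2}\to0.$$

Thus $\liminf P_H(A^c)\ge1-\alpha$. Since $A$ depends only on the data, $P_H(A^c)=P_G(A^c)$. ‖

Theorems 4.2 and 4.3 together give the following.

**Corollary 4.1:** If $J(G)<I(G)$, there is a $\delta>0$ such that every sequence of exact sets $C_p$ satisfies

$$\liminf P_G\big[\operatorname{Vol}(C_p)>e^{\delta p}\operatorname{Vol}(C^E)\big]\ge1-\alpha.$$

## 5. THE PRICE OF EXACT COVERAGE

The proof of Theorem 4.3 shows why exactness can be expensive. An exact set automatically keeps its level under spherically symmetric errors with a density. It must therefore allow for every such explanation of the data, and by Lemma 2.1 the data reveal $\varphi_H$ only on the cone $\Gamma$. We now determine when this matters.

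Let $F$ be the distribution of $\sigma$. Let $G^\tau$ be the prior under which $\sigma\sim F$ and, given $\sigma$, $\theta\sim N(0,\tau^2\sigma^2)$. A nonzero prior mean would change neither $I$ nor $J$.

We first compute $I(G^\tau)$ in two cases. Write Ent for differential entropy, let $Z$ be standard normal and independent of $\chi_j$, and put

$$M=\frac{\tau^2}{1+\tau^2},\qquad A_j=\mathrm{Ent}(Z/\chi_j)+E\log\chi_j,\qquad A_\infty=\tfrac12\log(2\pi e).$$

Conditioning on $\chi_j$ shows that $A_j\ge A_\infty$. Suppose that $\sigma^2$ is a multiple of $1/\chi^2_\nu$, which is the conjugate case, or that $\sigma$ is constant, which we denote by $\nu=\infty$. Then

$$e^{-I(G^\tau)}=M^{1/2}\exp(A_{n+\nu}-A_{n-1}). \tag{5.1}$$

Indeed, $I(G^\tau)=h+E\log s-E\,\mathrm{Ent}(\theta\mid x,s)$, and $h+E\log s=A_{n-1}+E\log\sigma$. Given the data, $\theta=Mx+M^{1/2}\sigma Z$, where $\sigma$ is either constant or a known multiple of $1/\chi_{n+\nu}$. The mean posterior entropy is therefore $\frac12\log M+A_{n+\nu}+E\log\sigma$, which gives (5.1).

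For constant $\sigma$, the value in (5.1) does not depend on the constant. By convexity, $I(G^\tau)<\infty$ for every $F$.

For general $F$, put

$$g_j(u)=\int(2\pi\sigma^2)^{-j/2}e^{-u^2/2\sigma^2}\,dF(\sigma),\qquad \mathcal K(F)=\int_1^\infty\frac{\log[1/g_1(u)]}{u^2}\,du. \tag{5.2}$$

Thus $g_1$ is the density of the error $x-\theta$, and $\mathcal K$ is the integral in Krein's condition for the moment problem.

The integrand defining $g_j(u)$ is the $j$th power of the one defining $g_1(u/\sqrt j)$, and the latter is uniformly bounded for $u\ge1$. Writing $\lesssim$ for inequality up to a constant factor, we have

$$g_1(u/\sqrt j)^j\le g_j(u)\lesssim g_1(u/\sqrt j),\qquad u\ge1. \tag{5.3}$$

The finiteness of $\mathcal K(F)$ is therefore unaffected if $g_1(u)$ is replaced by $g_j(\Lambda u)$, for any $j\ge1$ and $\Lambda>0$.

**Theorem 5.1:** Let $F$ be any distribution on $(0,\infty)$.

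i) If $\mathcal K(F)=\infty$, then $J(G)=I(G)$ for every prior under which $\sigma\sim F$.

ii) If $\mathcal K(F)<\infty$, then $J(G^\tau)<I(G^\tau)$ for every $\tau>0$.

**Proof:** Part ii) is proved in the appendix. For part i) we use a classical theorem. If an entire function $k$ of exponential type is bounded on the real line and is not identically zero, then $\int(1+u^2)^{-1}\log|k(u)|\,du>-\infty$ (Koosis 1988, Chapter III).

Suppose that $m_H=m_G$. Taking $\xi=0$ in Lemma 2.1 shows that $v$ has density $g_n(|v|)$ under both $H$ and $H_G$. For fixed $\xi$, integrate $\theta$ out of the complex measure $e^{\mathrm i\xi\theta}(H-H_G)(d\theta,dv)$. The result has a density $k_\xi$ with

$$|k_\xi(v)|\le2g_n(|v|). \tag{5.4}$$

Its Fourier transform is $\varphi_H(\xi,\cdot)-\varphi_{H_G}(\xi,\cdot)$, which vanishes for $|\omega|\ge|\xi|$. By Fourier inversion, $k_\xi$ has a bounded continuous version whose restriction to each line through the origin extends to an entire function of exponential type. By continuity, (5.4) holds for all $v\ne0$.

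Since $\mathcal K(F)=\infty$, (5.3) and the quoted theorem force $k_\xi=0$. This holds for every $\xi$, so $H=H_G$. ‖

If $Ee^{\epsilon\sigma^2}<\infty$ for some $\epsilon>0$, then $g_1$ decays exponentially and $\mathcal K(F)=\infty$. This covers bounded and gamma distributed variances. On the other hand, $g_1(u)\gtrsim u^{-1}P(u\le\sigma\le2u)$, so $\mathcal K(F)<\infty$ for inverse gamma and lognormal variances. In particular, Corollary 4.1 applies to every conjugate prior.

The loss is much greater when some of the means are zero. The prior in the next theorem is the one used by Smyth (2004) for gene expression data.

**Theorem 5.2:** Let $\sigma^2$ be a multiple of $1/\chi_\nu^2$, with $0<\nu<\infty$, and let $\tau>0$. Under $G_\gamma$, given $\sigma$, let $\theta=0$ with probability $\gamma$, and let $\theta\sim N(0,\tau^2\sigma^2)$ otherwise. For $0<\gamma<1$,

$$J(G_\gamma)<\infty=I(G_\gamma).$$

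Moreover, $\limsup_{\gamma\to0}J(G_\gamma)\le I(G^\tau)$.

**Proof:** Since $\theta$ has an atom, Lemma 2.2 gives $I(G_\gamma)=\infty$. To bound $J$, we smooth the atom without changing the characteristic function on $\Gamma$.

Write $y=(\theta,v)$, and let $g^\tau(y)$ be its density under $G^\tau$. This is a multivariate $t$ density, so $g^\tau(y)\gtrsim(1+|y|)^{-(n+1+\nu)}$. Choose a smooth even function $q$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $0<\epsilon\le1$, define $k_\epsilon$ by its Fourier transform

$$\hat k_\epsilon(\xi,\omega)=\big(1-e^{-\epsilon^2\xi^2/2}\big)\,e^{-|\omega|^2/2}\,q\Big(\xi\big/\sqrt{1+|\omega|^2}\Big).$$

The function $k_\epsilon$ is real and orthogonally invariant in $v$. The product of the last two factors is a Schwartz function. The first factor divided by $\epsilon^2$, and each of its derivatives, is $O(1+\xi^2)$ uniformly in $\epsilon$. Hence $|k_\epsilon(y)|\lesssim\epsilon^2(1+|y|)^{-(n+2+\nu)}$, uniformly in $\epsilon$.

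Put $\bar k_\epsilon(y)=\int\sigma^{-(n+1)}k_\epsilon(y/\sigma)\,dF(\sigma)$. The density of $\sigma$ is at most a constant times $\sigma^{-\nu-1}$, and $E\sigma^{-(n+1)}<\infty$. Therefore

$$|\bar k_\epsilon(y)|\lesssim\epsilon^2(1+|y|)^{-(n+1+\nu)}\lesssim\epsilon^2g^\tau(y).$$

For small $\epsilon$, the function $(1-\gamma)g^\tau+\gamma(g^\epsilon+\bar k_\epsilon)$ is thus nonnegative. On $\Gamma$ the Fourier transform of $g^\epsilon+\bar k_\epsilon$ is $\int e^{-\sigma^2|\omega|^2/2}dF$, which is that of the component with $\theta=0$. By Lemma 2.1, the function is the density of a distribution $H$ with $m_H=m_{G_\gamma}$.

Let $H'$ have density $(g^\tau+g^\epsilon)/2$. Then $I(H')<\infty$ by convexity, and $dH/dH'$ is bounded. Hence

$$I(H)\le\mathrm{KL}(Q_H,\ m_{H'}\times f)=\mathrm{KL}(H,H')+\int\iota_{H'}\,dQ_H<\infty.$$

Finally, $J$ inherits convexity from $I$. For $\gamma<1/2$ this gives $J(G_\gamma)\le(1-2\gamma)I(G^\tau)+2\gamma J(G_{1/2})$, and the last statement follows. ‖

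For $n=2,3,6$, the values of $\exp(A_\infty-A_{n-1})$ are $.621$, $.777$ and $.903$. Take six observations per population, $\tau$ large, and $\gamma$ small but positive. The best limiting ratio of effective radii for an exact set then exceeds $.9$, while the ratio for $C^E$ tends to zero. By (4.4), this happens even when the coverage probability of $C^E$ is everywhere within $e^{-\sqrt p}$ of $1-\alpha$.

## 6. COMMENTS AND EXTENSIONS

It is instructive to return to the model of Casella and Hwang (1983), in which $\sigma_i=1$ and $\theta_i\sim N(0,\tau^2)$. Here $\operatorname{Vol}(C^0)^{1/p}\to\exp A_{n-1}$. By (5.1) and Theorems 4.2 and 5.1, both of our sets satisfy

$$\limsup\operatorname{Vol}(C)^{1/p}\le(2\pi eM)^{1/2}.$$

The squared radius of the Casella–Hwang sphere is asymptotic to $pM(1-\log M)$, so its corresponding limit is $[2\pi eM(1-\log M)]^{1/2}$. Thus $C^E$ and $C^S$, which allow for $p$ unknown variances, are exponentially smaller than a sphere that uses the true ones. At $\tau=1$ the limiting effective radius is smaller by 23 percent.

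Formula (4.6) describes the shape of $C^E$. For large $p$, every point of the set resembles a draw from the posterior, as far as bounded continuous averages can tell.

This also yields simultaneous statements. For any function $L$, report the infimum and supremum of $p^{-1}\sum L(\theta_i,x_i,s_i)$ over $C^E$. By Theorem 4.1, these intervals hold simultaneously with probability at least $1-\alpha$, so $L$ may be chosen after seeing the data. Under the conditions of Theorem 4.2, their lengths tend to zero for each fixed bounded continuous $L$. One example is the realized average loss of a continuous componentwise shrinkage rule, when the loss is bounded and continuous.

The coverage of $C^S$ was computed conditionally on $\mathbf r$. It therefore remains exact when the errors in each sample have any spherically symmetric density, which may differ among the independent samples.

The special role of the first population serves only to secure (1.3). One may replace $C^*$ by the set (1.2) of level $1-\alpha+\zeta$, for a fixed $\zeta\in(0,\alpha)$. The resulting procedures are symmetric in the populations and keep level $1-\alpha$. The new cutoff is again $ph+O(\sqrt p)$, so the proof of Theorem 4.2 still applies. The volume may then exceed that of $C^0$ for some data.

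## 7. REMARKS

The dominance results hold for every $p\ge2$. They cannot be extended to $p=1$, where the Student interval is admissible (Leeb and Kabaila 2017). The optimality results concern only the limit of the $p$th root of the volume, and we have given no rate of convergence. The constants in (3.2) and (4.2) were chosen for ease of proof, and we make no claim that the reduction is substantial for moderate $p$.

The sets are also less convenient than spheres. Membership of a given point can be decided, but we have not shown that the sets are connected, and they may be empty for data that fit no prior. The sample sizes were assumed equal. Finally, Theorem 5.1 ii) shows that a gap exists without evaluating it. It would be useful to compute $J(G)$ for conjugate priors, and to find simple regions which come close to the bounds of Theorem 4.3.

## APPENDIX: PROOF OF THEOREM 5.1 ii)

Assume that $\mathcal K(F)<\infty$, and write $G=G^\tau$. The density of $y=(\theta,v)$ is

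$$g(y)=\tau^{-1}g_{n+1}(|y|_\tau),\qquad|y|_\tau^2=\theta^2/\tau^2+|v|^2.$$

This density is positive and decreasing in $|y|_\tau$. It is bounded below by a multiple of a Gaussian density, and above by a multiple of $|y|^{-(n+1)}$. Hence $\ell=\log g$ is locally integrable, has at most quadratic growth, and defines a tempered distribution.

**Lemma A1:** There is a real Schwartz function $k$, orthogonally invariant in $v$, such that $\hat k=0$ on $\Gamma$, $|k|\lesssim g$, and $\int k\ell\ne0$.

**Proof:** The function $\ell$ is not a polynomial. If it were, its restriction to a line through the origin would be even and would tend to $-\infty$. It would then have degree at least two, contradicting $\mathcal K(F)<\infty$ and (5.3).

The support of $\hat\ell$ therefore contains a point other than the origin. Now $\ell$ is invariant under all linear maps that preserve $|y|_\tau$. Consequently, the support of $\hat\ell$ is a union of level sets of $\tau^2\xi^2+|\omega|^2$. It thus contains a point $(\xi_0,0)$ with $\xi_0>0$. Choose $\delta>0$ so that the closed cube of half-side $\delta$ about this point does not meet $\Gamma$.

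We next use the infinite product of Ingham (1934). Choose $\Lambda$ so that $\Lambda\max_j|y_j|\ge2|y|_\tau$ for all $y$, and put

$$\Omega(u)=\sqrt u+\log^+[1/g_{n+1}(\Lambda u)].$$

This function is continuous and strictly increasing. By (5.3), $\int_1^\infty\Omega(u)u^{-2}du<\infty$. For large integers $j$, define $u_j$ by $\Omega(u_j)=j$. Then

$$\sum_{j\ge j_0}\frac1{u_j}\le\int_{u_{j_0}}^\infty\frac{\Omega(u)}{u^2}\,du<\frac\delta{2e}$$

when $j_0$ is large enough. Put

$$b(u)=\prod_{j\ge j_0}\left[\frac{\sin(eu/u_j)}{eu/u_j}\right]^2.$$

This is the characteristic function of a sum of independent uniform variables, and the sum is bounded by $\delta$. Each factor with $u_j\le|u|$ is at most $e^{-2}$, so $0\le b(u)\lesssim e^{-\Omega(|u|)}$. It follows that $\hat b$ is smooth and supported in $[-\delta,\delta]$, and that $\hat b(0)>0$.

Let $\kappa(y)=e^{-\mathrm i\xi_0\theta}\prod_{j=1}^{n+1}b(y_j)$. This is a Schwartz function with $|\kappa(y)|\lesssim g_{n+1}(2|y|_\tau)$. Its Fourier transform is supported in the chosen cube and is nonzero at $(\xi_0,0)$. Hence $\hat\kappa\,\hat\ell\ne0$, and there is a point $y_0$ with

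$$\int\kappa(y_0-y)\,\ell(y)\,dy\ne0.$$

For $|y|_\tau\ge2|y_0|_\tau$ we have $2|y_0-y|_\tau\ge|y|_\tau$. Also, $g$ is bounded away from zero on bounded sets. Thus $|\kappa(y_0-y)|\lesssim g(y)$ for all $y$.

Take the real or the imaginary part of $\kappa(y_0-y)$, whichever has a nonzero integral against $\ell$, and average it over the orthogonal transformations of $v$. These transformations preserve $g$, $\ell$ and $\Gamma$, and $\Gamma=-\Gamma$. The average has all the required properties. ‖

**Proof of Theorem 5.1 ii):** Take $k$ from Lemma A1. For small $|\epsilon|$, the function $g+\epsilon k$ is the density of a distribution $H_\epsilon$, and $m_{H_\epsilon}=m_G$ by Lemma 2.1. Recall that $I(G)<\infty$, and regard $\iota=\iota_{H_G}$ as a function of $y$. Then

$$I(H_\epsilon)=\int(g+\epsilon k)\log(1+\epsilon k/g)+\int(g+\epsilon k)\,\iota\le I(G)+\epsilon\int k\iota+\epsilon^2\int k^2/g. \tag{A.1}$$

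Here we have used $\log(1+u)\le u$ and $\int k=0$. The last two integrals are finite because $|k|\lesssim g$.

Let $m(z)$ be the density of $z=\theta e_1+v$. The posterior density of $t$ is $s\,g(y)/m(z)$, while $f(t)=f(0)(s/|v|)^n$. Hence

$$\iota=\ell(y)+n\log|v|+w(z)$$

for some function $w$. The functions $\iota$, $\ell$ and $\log|v|$ are integrable against $|k|$, and therefore so is $w(z)$.

The images of the signed measure $k(y)\,dy$ under $y\mapsto v$ and $y\mapsto z$ have Fourier transforms $\hat k(0,\omega)$ and $\hat k(\omega_1,\omega)$. Both vanish, since their arguments lie in $\Gamma$. Thus $\int k\iota=\int k\ell\ne0$.

Taking $\epsilon$ small and of the opposite sign in (A.1) gives $J(G)\le I(H_\epsilon)<I(G)$. ‖
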